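# Current Sharing and Voltage Balancing in DC Microgrids under Unbounded Delays and Packet Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether plug-and-play secondary control of DC microgrids can remain exact when nothing is known about the timing of the communication network. We first prove an obstruction. Suppose that a linear scheme is tuned without line and load data, keeps its operating point during an outage, and meanwhile answers load changes with a finite droop. Then periodic outages destabilize it on some microgrid. We next show that data from the electrical neighborhood of each unit suffice. For Buck converters and RLC lines, we construct a fixed-gain controller that attains exact current sharing and voltage balancing over any strongly connected communication graph. It tolerates unbounded delays, losses, reordering, and logarithmic quantization, provided that repeated packets eventually arrive. Its gain bound depends neither on the channel nor on the size of the microgrid. Convergence is geometric in the number of communication rounds. It is global for loads with bounded nonnegative slope, and local for exponential loads that are passive near the operating point. For sufficiently small gains and under a static stability condition, the local result extends to non-passive loads and to any converters with an exponentially stable, offset-free primary layer.

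## I. Introduction

A DC microgrid (DCmG) connects distributed generation units (DGUs) and loads through power lines. In islanded operation, a primary layer regulates the voltage at each point of coupling (PC). A secondary layer shifts the voltage references so that the DGUs supply current in proportion to their ratings while a weighted average of the voltages stays at its nominal value. These goals are called current sharing and voltage balancing.

Consensus-based regulators meet both goals [1]–[3]. Nahata, Turan, and Ferrari-Trecate [1] do so for dynamic DGUs, RLC lines, and ZIE (constant impedance, constant current, and exponential) loads, with gains that depend only on each DGU's own filter. Their guarantee assumes ideal communication, and they leave delays, quantization, and packet drops as open problems. These matter for plug-and-play operation, because a DGU can hardly know how a shared network will behave over its lifetime.

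The guarantees that we know for imperfect communication restrict the channel. Stability conditions for distributed secondary control typically involve bounds on delays or restrictions on outages [4], [5]. The scattering transformation [6] yields delay-independent frequency control for constant delays [7]. Unbounded delays are studied in the theory of totally asynchronous algorithms [8], where coupled costs are usually handled through diagonal dominance [8], [9]. For separable costs, [10] reaches a neighborhood of the optimum with delay-free step sizes, and [11] solves resource allocation under a delay bound.

These results do not cover a DCmG. Each current depends on the voltages of other DGUs through a dynamic circuit, which continues to evolve while a packet travels. Moreover, voltage balancing requires the corrections of all DGUs to cancel exactly, although they are made at unrelated times.

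### A. Paper Contributions

The contributions are three-fold.

First, we show that the line- and load-independent design of [1] cannot be carried over to intermittent communication. Theorem 3.1 covers all linear schemes that keep their operating point and have finite droop during outages, as made precise in Definition 3.2.

Second, we show that local knowledge of the circuit replaces all knowledge of the channel. Theorem 4.1, our main result, establishes exact current sharing and voltage balancing whenever repeated packets eventually arrive. The gains are constant, and each DGU checks one explicit inequality involving its electrical neighborhood. The theorem also bounds the total variation of the state uniformly over all channels, including those that fail permanently. It assumes loads of bounded nonnegative slope, and holds locally for ZIE loads under the load condition of [1] (Corollary 4.1). To our knowledge, no earlier secondary controller for DCmGs has been proved exact under such a weak assumption on the channel.

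Third, Theorem 4.2 extends the local guarantee to other converters and to non-passive loads. It assumes a stable, offset-free primary layer and a static stability condition. Its gain bound is independent of the channel, but is no longer local.

Section II recalls the model. Section III presents the obstruction, the controller, and its equilibria. Section IV contains the stability analysis, and Section V an example. Section VI concludes.

### B. Preliminaries and notation

For a vector $z$, $|z|$ is the Euclidean norm and $[z]$ the associated diagonal matrix. For a finite set, $|\cdot|$ is the cardinality. The all-ones vector is $\mathbf 1$ and the identity matrix is $\mathbf I$. All quantities are in per unit. Trajectories are right-continuous, and $\ell(s,t)$ is the total variation of the closed-loop state on $[s,t]$.

The letters $K$ and $\kappa$ denote positive constants that may change between lines. They may depend on the DCmG and the controller, but never on the initial state or on packet arrival times.

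## II. DCmG model and primary voltage control

*DCmG model:* The electrical network is a connected graph with $N\ge2$ nodes and incidence matrix $B$. Parallel lines are allowed. Line $l$ has resistance $R_l>0$, inductance $L_l>0$, and current $I_l$. Line capacitances are lumped into the DGU capacitances $C_{ti}>0$. The diagonal matrices $R$ and $L$ collect the line parameters, and $\mathcal L_e=BR^{-1}B^T$.

*Primary-controlled DGU:* We use the averaged, unsaturated Buck model and the primary controller of [1]:

$$
\begin{aligned}
C_{ti}\dot V_i&=I_{ti}-f_i(V_i)-(BI)_i,\\
\dot I_{ti}&=\alpha_i(V_i+\omega_i)+\beta_iI_{ti}+\gamma_iv_i,\\
\dot v_i&=V_{ref,i}-\omega_i-V_i,\\
L_l\dot I_l&=(B^TV)_l-R_lI_l .
\end{aligned}\tag{1}
$$

Here $V_i$ is the PC voltage, $I_{ti}$ the filter current, $v_i$ an integrator state, and $\omega_i$ the secondary input. The primary gain conditions of [1] read

$$
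\alpha_i<0,\qquad \beta_i<0,\qquad 0<\gamma_i<\alpha_i\beta_i, \tag{2}
$$

and are assumed throughout.

*Load model:* A ZIE load draws the current

$$
f_i(V_i)=Y_{Li}V_i+\bar I_{Li}+P^*_{Li}V_i^{r_i-1},\qquad V_i>0. \tag{3}
$$

We first work under the following assumption, which includes all ZI loads, and return to (3) in Corollary 4.1.

**Assumption 2.1.** Each $f_i$ is continuously differentiable on $\mathbb R$, with $0\le f_i'\le\bar Y_i$.

Let $w_i>0$ be the rated current of DGU $i$, and define

$$
y_i=\frac{I_{ti}}{w_i},\qquad u_i=-w_i\omega_i,\qquad E_i=V_{ref,i}+\frac{u_i}{w_i},\qquad g_i=\bar Y_i+\sum_{l\ni i}\frac1{R_l}.
$$

We write (1) as $\dot x=F(x,u)$ with $x=(V,I_t,v,I)$, and treat $\dot x$ as a function of $(x,u)$. For constant $u$, system (1) has exactly one equilibrium. There, $V=E$ and $y=\nabla\Phi(u)$, where

$$
\Phi(u)=\tfrac12E^T\mathcal L_eE+\sum_i\int_{V_{ref,i}}^{E_i}f_i(s)\,ds \tag{4}
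$$

is the classical co-content of the circuit [12].

## III. Secondary control in DCmGs

### A. Problem formulation

**Definition 3.1 (Objectives [1]).** A steady state achieves *current sharing* if $y_1=\dots=y_N$, and *voltage balancing* if $w^TV=w^TV_{ref}$.

For (1), voltage balancing means $\mathbf 1^Tu=0$. We want both objectives to be attained asymptotically, however long the intervals between successful transmissions.

### B. A limit of line-independent design

In this subsection the loads are of ZI type. We call a scheme *linear* if the closed loop is a finite-dimensional affine system with two modes. During an outage, it is a time-invariant differential equation. While communication is on, it is a differential equation with $h$-periodic coefficients and finitely many affine resets per period, which represent packets. Modes change at multiples of $h$. The controllers measure DGU states only, so a current drawn by an additional line acts as a change of the I loads.

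**Definition 3.2 (Holding scheme).** A linear scheme is *holding* on a DCmG if the following hold for all constant I loads.

(a) With communication on, every solution converges to a steady state that achieves both objectives.

(b) This steady state is also an equilibrium of the outage mode.

(c) In a permanent outage, every solution converges. For a fixed initial state, the limit of $V_i+d_iI_{ti}$ is independent of the I loads. The droop $d_i\in\mathbb R$ depends only on DGU $i$ and its controller.

Property (b) says that an outage does not undo objectives already reached. Property (c) says that each DGU continues to regulate its voltage. By the stability theorem of [1], the scheme of that paper is holding with $d_i=0$ if its consensus states are frozen during outages and all $Y_{Li}>0$.

Let a constant current $J$ be drawn at PC 1 and injected at PC 2. Its effect on the limit of $V_1-V_2$ is $-Z_{\rm on}J$ with communication on, and $-Z_{\rm off}J$ in an outage. Put $G=\mathcal L_e+\operatorname{diag}(Y_{Li})$ and $\mathbf j=(1,-1,0,\dots,0)^T$. The steady-state increments satisfy $I_t=GV+\mathbf jJ$. In case (a), $I_t$ is parallel to $w$ and $w^TV=0$. In case (c), $V=-[d]I_t$. Therefore

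$$
Z_{\rm on}=\max_{w^TV=0}\big(2\mathbf j^TV-V^TGV\big)>0,\qquad
Z_{\rm off}=\mathbf j^T(\mathbf I+[d]G)^{-1}[d]\,\mathbf j, \tag{5}
$$

the second formula being valid whenever the inverse exists.

**Theorem 3.1 (Instability under outages).** The following statements hold.

1) Let a scheme be holding on a DCmG. Without changing the controllers, connect PCs 1 and 2 by a line of inductance $L_\star$ and resistance $R_\star>0$, where

$$
-Z_{\rm off}<R_\star<Z_{\rm on}-2Z_{\rm off}. \tag{6}
$$

For every sufficiently large $L_\star$, there is a periodic alternation of communication and outages under which almost every solution grows exponentially.

2) Fix the DGUs and their controllers. If the scheme is holding for all connected networks and all ZI loads with $Y_{Li}>0$, then periodic outages destabilize it on one of these DCmGs.

*Proof. Statement 1):* By superposition, we may remove all constant inputs. Let $\chi$ be the state of the original closed loop, and write $V_1-V_2=o^T\chi$. The current $J$ of the new line satisfies $L_\star\dot J=o^T\chi-R_\star J$. During an outage, $\dot\chi=A\chi+bJ$.

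By (c), $e^{At}$ converges to a projection $\Pi$ onto $\ker A$, and $A$ is Hurwitz on $\ker\Pi$. Let $z$ be the limit of $\chi$ for $\chi(0)=0$ and $J\equiv1$. Then $b=-Az$, so $\Pi\chi$ is constant during any outage. Moreover, $\Pi z=0$ and $o^Tz=-Z_{\rm off}$. The variable $\zeta=\chi-zJ-\Pi\chi(0)$ lies in $\ker\Pi$, and

$$
\dot\zeta=A\zeta-z\dot J,\qquad
L_\star\dot J=o^T\Pi\chi(0)-(R_\star+Z_{\rm off})J+o^T\zeta .
$$

At $1/L_\star=0$, the matrix of this system has a simple zero eigenvalue, and all other eigenvalues are stable. The derivative of the zero eigenvalue with respect to $1/L_\star$ is $-(R_\star+Z_{\rm off})<0$. Hence the matrix is Hurwitz for large $L_\star$. As the outage grows longer, its transition map therefore tends to

$$
\mathcal O(\chi,J)=(\Pi\chi+zJ',\,J'),\qquad J'=\frac{o^T\Pi\chi}{R_\star+Z_{\rm off}},
$$

which does not depend on $L_\star$.

Now consider the transition map of $k$ periods of communication. Let first $L_\star\to\infty$, so that $J$ is constant, and then $k\to\infty$. By (a), the map tends to a linear map $\mathcal C(\chi,J)=(\chi_\infty,J)$ with $o^T\chi_\infty=-Z_{\rm on}J$. By (b), $A(\chi_\infty-zJ)=0$, so $\Pi\chi_\infty=\chi_\infty-zJ$. Consequently, the last component of $\mathcal O\mathcal C(\chi,J)$ is $\mu_\star J$, where

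$$
\mu_\star=-\frac{Z_{\rm on}-Z_{\rm off}}{R_\star+Z_{\rm off}}<-1 \tag{7}
$$

by (6). Thus $\mu_\star$ is an eigenvalue of $\mathcal O\mathcal C$.

Choose a large $k$, then any sufficiently large $L_\star$, and then a sufficiently long outage. By continuity of eigenvalues, the transition map of one cycle has spectral radius above one. With the constant inputs restored, all solutions starting outside a proper affine subspace grow exponentially.

*Statement 2):* Take any of the DCmGs, and multiply all line and load conductances by $s\downarrow0$. By (5), $Z_{\rm on}\to\infty$ and $Z_{\rm off}\to d_1+d_2$. For small $s$, some $R_\star>0$ satisfies (6), and Statement 1) applies. ∎

### C. Secondary control over an unreliable network

Let the communication graph be directed and strongly connected. Choose a finite family of directed cycles of length at least two, called *loops*, such that any two DGUs are joined by a chain of overlapping loops. Such a family exists because every edge lies on a cycle. For an undirected graph, as in [1], each two-way link is a loop of length two.

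A loop $\sigma$ has a gain $a_\sigma>0$, and each member $i\in\sigma$ owns a register $\Omega_{i\sigma}$. Define

$$
c_i=\sum_{\sigma\ni i}a_\sigma,\qquad
p_\sigma=\frac1{|\sigma|}\sum_{i\in\sigma}\Omega_{i\sigma},\qquad
\rho_i=2y_i-\frac1{c_i}\Big(u_i+\sum_{\sigma\ni i}a_\sigma\Omega_{i\sigma}\Big). \tag{8}
$$

With any time constant $T_i>0$, DGU $i$ runs the local filter

$$
T_i\dot u_i=-u_i+\sum_{\sigma\ni i}a_\sigma(y_i-\Omega_{i\sigma})=c_i(\rho_i-y_i). \tag{9}
$$

One message circulates on each loop and lists the registers of that loop. When DGU $i$ accepts it, the DGU performs the update

$$
\Omega_{i\sigma}^+=\Omega_{i\sigma}+q(\rho_i-p_\sigma), \tag{10}
$$

enters the new value in the message, and passes the message on. Registers are otherwise constant. The map $q$ satisfies $q(0)=0$ and

$$
\theta s^2\le s\,q(s)\le s^2\quad\text{for all }s\text{ and some }\theta\in(0,1]. \tag{11}
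$$

The choice $q(s)=s$ gives a linear controller. Rounding $s$ toward zero to a signed power of two gives $\theta=1/2$. Registers that start at dyadic values then remain dyadic, so each message is a finite bit string.

*Delays, losses, and reordering:* These are handled by standard stop-and-wait retransmission [13]. The message carries a hop counter. Each DGU keeps repeating its latest outgoing message, and accepts a packet only if its counter exceeds that of the last packet accepted on the loop. Corrupted packets are assumed to be discarded. The first message lists the initial register values.

Message $k+1$ is created only when message $k$ is accepted. Hence the registers in an accepted message are always the current ones, however old the message is. The channel therefore affects only the update times, whose collection we call the *schedule*. If every packet that is repeated indefinitely eventually arrives, no loop ever stops.

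**Assumption 3.1.** Consecutive updates on a loop are at least $\tau>0$ apart, and no DGU performs two updates at the same instant.

The DGUs can enforce this assumption by waiting, and we regard $\tau$ as a controller parameter. No upper bound is placed on the time between updates. Simultaneous updates involve different DGUs and different loops, so they do not interact.

**Remark 3.1 (Structure of the regulator).** A message acts as a capacitor of size $|\sigma|a_\sigma$ at potential $p_\sigma$. On arrival, it exchanges charge with a local capacitor of size $c_i$ at potential $\rho_i$. The exchange dissipates energy, while transport leaves the energy unchanged. On their own, these capacitors would retain charge and bias the voltage average. The term $c_iy_i$ in (9), a small negative droop, cancels that bias exactly.

The registers resemble those of relaxed ADMM over lossy networks [14], with the sign of the penalty reversed. Assigning energy to data in transit is familiar from scattering theory [6] and from dual methods for separable costs [15].

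### D. Analysis of equilibria

The closed-loop state is $X=(x,u,\Omega)$. For a set $\mathcal J$ of registers, define

$$
\operatorname{res}_{\mathcal J}(X)=|\dot x|+|\rho-y|+\sum_{(i,\sigma)\in\mathcal J}|\rho_i-p_\sigma|. \tag{12}
$$

Under Assumption 2.1, each term is a globally Lipschitz function of $X$, and solutions exist for all $t\ge0$. We omit the subscript when $\mathcal J$ contains all registers. The set $\bar{\mathcal X}=\{X:\operatorname{res}(X)=0\}$ consists of the states that remain at rest under every schedule.

**Lemma 3.1.** Under Assumption 2.1, exactly one steady state $(\bar x,\bar u)$ of (1) achieves both objectives. The set $\bar{\mathcal X}$ is nonempty, and all its points have $(x,u)=(\bar x,\bar u)$.

*Proof.* The objectives read $\nabla\Phi(u)=\bar y\mathbf 1$ for some $\bar y\in\mathbb R$, and $\mathbf 1^Tu=0$. These are the optimality conditions for minimizing $\Phi$ on $\mathbf 1^\perp$. Since $\mathcal L_e$ is positive definite on $w^\perp$, this problem is strongly convex and has a unique solution $\bar u$.

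If $\operatorname{res}(X)=0$, then $y_i=p_\sigma$ whenever $i\in\sigma$, so all $y_i$ agree. Summing (9) gives

$$
\mathbf 1^Tu=\sum_\sigma a_\sigma\sum_{i\in\sigma}(y_i-p_\sigma)=0 .
$$

Conversely, since the loops overlap in chains, we can write $\bar u=\sum_\sigma\phi^\sigma$, where $\phi^\sigma$ is supported on $\sigma$ and has zero sum. The registers $\Omega_{i\sigma}=\bar y-\phi_i^\sigma/a_\sigma$ then give a point of $\bar{\mathcal X}$. ∎

## IV. Stability of the DC microgrid network

We start with a property of the primary-controlled circuit. Let $e=y-\nabla\Phi(u)$ be the deviation of the currents from their static values.

**Lemma 4.1.** Let Assumption 2.1 hold. There are constants $\Gamma_i,\Lambda_i>0$ and quadratic forms $S$ and $Q_i\ge0$ in $\dot x$, with $Q=\sum_iQ_i$ positive definite, such that

$$
S\ge Q,\qquad (|e_i|+2T_i|\dot y_i|)^2\le\Lambda_iQ_i,\qquad \dot S\le-Q+\sum_i\Gamma_i\dot u_i^2 . \tag{13}
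$$

The constants $\Gamma_i$ and $\Lambda_i$ depend only on $T_i$ and on the DGUs, load bounds, and lines at node $i$ and its electrical neighbors.

The Appendix gives the proof and explicit formulas. Our design rule is

$$
c_i\le\bar c_i:=\min\Big\{\frac{T_i}{\Gamma_i+\Lambda_i},\ \frac1{6\Lambda_i},\ \frac{w_i^2}{24g_i}\Big\},\qquad i=1,\dots,N. \tag{14}
$$

Consider the function

$$
\mathcal H(X)=\Phi(u)+S+\sum_i\Big(\frac{c_i}2\rho_i^2-c_iy_i^2\Big)+\sum_\sigma\frac{|\sigma|a_\sigma}2p_\sigma^2 . \tag{15}
$$

Subtracting a squared gradient from a cost is a device also found in the envelope functions of splitting methods [16].

**Lemma 4.2.** Let Assumption 2.1 and (14) hold.

1) Between updates, $\dot{\mathcal H}\le-\kappa(|\dot x|^2+|\dot u|^2)$. An update that changes $\Omega_{i\sigma}$ by $\delta$ decreases $\mathcal H$ by at least $a_\sigma\delta^2/4$.

2) If two states $X$ and $X'$ have the same registers outside $\mathcal J$, then

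$$
\mathcal H(X)-\mathcal H(X')\le K\operatorname{res}_{\mathcal J}(X)^2. \tag{16}
$$

*Proof. Statement 1):* Between updates, (8) gives $c_i\dot\rho_i=2c_i\dot y_i-\dot u_i$. Using $\nabla\Phi=y-e$ and (9), we obtain

$$
\dot{\mathcal H}=\dot S+\sum_i\Big(-\frac{T_i}{c_i}\dot u_i^2+\dot u_i(2T_i\dot y_i-e_i)\Big). \tag{17}
$$

By (13), the last product is at most $(Q_i+\Lambda_i\dot u_i^2)/2$. The first bound in (14) now yields $\dot{\mathcal H}\le-\frac12Q-\frac12\sum_i\Lambda_i\dot u_i^2$.

An update leaves $x$, $u$, and $\dot x$ unchanged. It changes $\rho_i$ by $-a_\sigma\delta/c_i$ and $p_\sigma$ by $\delta/|\sigma|$. Hence $\mathcal H$ changes by

$$
-a_\sigma\delta(\rho_i-p_\sigma)+a_\sigma\delta^2\Big(\frac{a_\sigma}{2c_i}+\frac1{2|\sigma|}\Big)\le-\frac{a_\sigma\delta^2}4 .
$$

Here we used $a_\sigma\le c_i$, $|\sigma|\ge2$, and $\delta(\rho_i-p_\sigma)\ge\delta^2$, which follows from (11).

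*Statement 2):* Primes denote values at $X'$, and $\Delta$ denotes increments from $X$ to $X'$. By (8),

$$
\Delta u_i=2c_i\Delta y_i-c_i\Delta\rho_i-\sum_{\sigma\ni i}a_\sigma\Delta\Omega_{i\sigma}, \tag{18}
$$

$$
\mathbf 1^T\Delta u=\sum_ic_i(2\Delta y_i-\Delta\rho_i)-\sum_\sigma|\sigma|a_\sigma\Delta p_\sigma . \tag{19}
$$

Set

$$
\begin{aligned}
D&=\Phi(u')-\Phi(u)-\nabla\Phi(u)^T\Delta u,\\
U&=\tfrac12\sum_ic_i(\Delta\rho_i)^2+\tfrac12\sum_\sigma|\sigma|a_\sigma(\Delta p_\sigma)^2,\\
\mathsf d&=|\Delta u|+|\Delta\rho|+|\Delta p|+|\dot x'| .
\end{aligned}
$$

Expanding (15) and substituting (18) into $y^T\Delta u$ gives the identity

$$
\mathcal H(X')-\mathcal H(X)=M+D+U+S'-S-\sum_ic_i(\Delta y_i)^2, \tag{20}
$$

where

$$
M=-e^T\Delta u+\sum_ic_i(\rho_i-y_i)\Delta\rho_i+\sum_{(i,\sigma)\in\mathcal J}a_\sigma(p_\sigma-y_i)\Delta\Omega_{i\sigma}.
$$

We first estimate the quadratic terms. We have $0\preceq\nabla^2\Phi\preceq\operatorname{diag}(2g_i/w_i^2)$. The standard inequality for smooth convex functions [17, Theorem 2.1.5], after a diagonal change of variables, therefore gives

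$$
D\ge\sum_i\frac{w_i^2}{4g_i}(\Delta\partial_i\Phi)^2 .
$$

Since $\Delta y_i=\Delta\partial_i\Phi+e_i'-e_i$, the last two bounds in (14) imply

$$
\sum_ic_i(\Delta y_i)^2\le3\sum_ic_i\big((\Delta\partial_i\Phi)^2+\Lambda_iQ_i'+\Lambda_iQ_i\big)\le\tfrac12(D+Q'+Q). \tag{21}
$$

Moreover, $D\ge\frac12\Delta E^T\mathcal L_e\Delta E$ and $\mathcal L_e+ww^T\succ0$. With (19) and (21), this shows that

$$
|\Delta u|^2\le K\big(D+(\mathbf 1^T\Delta u)^2\big)\le K(D+U+Q'+Q).
$$

Combining this estimate with (21) and $S'\ge Q'$, we get

$$
D+U+S'-\sum_ic_i(\Delta y_i)^2\ge\kappa\,\mathsf d^2-K|\dot x|^2 . \tag{22}
$$

It remains to estimate $M$. Its last sum depends on $\Delta\Omega$ only through $\Delta p$ and the numbers $\sum_{\sigma\ni i}a_\sigma\Delta\Omega_{i\sigma}$. These quantities are bounded by $K(\mathsf d+|\dot x|)$, because of (18) and $|\Delta y|\le K(|\Delta u|+|\dot x|+|\dot x'|)$. Replace $\Delta\Omega$ by the vector of least norm that is supported on $\mathcal J$ and produces the same quantities. This leaves $M$ unchanged. The new vector depends linearly on those quantities, so its norm is at most $K(\mathsf d+|\dot x|)$. Hence

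$$
|M|\le K\operatorname{res}_{\mathcal J}(X)\,(\mathsf d+|\dot x|).
$$

Insert this bound, (22), and $S\le K|\dot x|^2$ into (20). Minimizing over $\mathsf d\ge0$ gives (16). ∎

Decrease of $\mathcal H$ alone does not imply convergence. While one packet is delayed, the other loops can perform arbitrarily many updates, which might move the state far at little cost. The next lemma rules this out. Its induction on the set of active updates is in the spirit of the analysis of unrestricted products of projections in [18]. Write $W(s,t)=\mathcal H(X(s))-\mathcal H(X(t))$.

**Lemma 4.3.** Let Assumptions 2.1 and 3.1 and (14) hold. For every schedule and all $s\le t$,

$$
\ell(s,t)\le K\sqrt{W(s,t)}. \tag{23}
$$

*Proof.* If $t-s\le\tau$, each register is updated at most once in $(s,t]$. Then (23) follows from Statement 1) of Lemma 4.2 and the Cauchy–Schwarz inequality.

We prove, by induction on $|\mathcal J|$, that (23) holds whenever only registers in $\mathcal J$ are updated in $(s,t]$. Set $t_0=s$. Let $t_{k+1}$ be the first time, not earlier than $t_k+\tau$, such that every register in $\mathcal J$ is updated in $(t_k,t_{k+1}]$. Put $t_{k+1}=\infty$ if there is no such time.

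*Step 1: length of one piece.* For $t'=\min(t_{k+1},t)\ge t_k$, we claim that

$$
\ell(t_k,t')\le K\sqrt{W(t_k,t')}. \tag{24}
$$

If $t'\le t_k+\tau$, this was shown above. This case always occurs for $\mathcal J=\emptyset$, which therefore needs no induction hypothesis. Otherwise, some register of $\mathcal J$ is not updated in the open interval $(t_k,t')$. The induction hypothesis bounds the length before $t'$, and Statement 1) of Lemma 4.2 bounds the jump at $t'$.

*Step 2: a complete piece controls the residual.* Suppose that $t_{k+1}\le t$, and put $W_k=W(t_k,t_{k+1})$. By Statement 1) of Lemma 4.2 and (9), there is an instant in $(t_k,t_k+\tau)$ at which $|\dot x|+|\rho-y|\le K\sqrt{W_k}$. Each register $(i,\sigma)\in\mathcal J$ is updated during the piece. Just before its update, of size $\delta$, (11) gives $|\rho_i-p_\sigma|\le|\delta|/\theta\le K\sqrt{W_k}$.

Thus each term of (12) is at most $K\sqrt{W_k}$ somewhere in the piece. These terms are Lipschitz in $X$, so (24) yields

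$$
\operatorname{res}_{\mathcal J}(X(t_k))\le K\sqrt{W_k}. \tag{25}
$$

*Step 3: summation.* Apply (16) to $X(t_k)$ and $X(t)$. With (25), it gives $W(t_k,t)\le K_1W_k$ for some $K_1>1$. Therefore

$$
W(t_{k+1},t)\le(1-1/K_1)\,W(t_k,t).
$$

Summing (24) over all pieces, including the last incomplete one, we find

$$
\ell(s,t)\le K\sum_{k\ge0}(1-1/K_1)^{k/2}\sqrt{W(s,t)} .
$$

This completes the induction. ∎

A *round* is a time interval $(s,t]$ in which every register is updated. Let $\mathsf n(t)$ be the largest number of disjoint rounds contained in $(0,t]$.

**Theorem 4.1 (Stability under every schedule).** Consider the closed loop (1), (8)–(11) under Assumptions 2.1 and 3.1, with gains satisfying (2) and (14). There are $K>0$ and $\lambda\in(0,1)$ such that the following statements hold for every initial state and every schedule.

1) Even if some or all loops stop forever,

$$
\ell(0,\infty)\le K\operatorname{dist}(X(0),\bar{\mathcal X}). \tag{26}
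$$

The state converges to a limit $X_\infty$, at which the circuit is in steady state. The members of any loop that never stops have equal per-unit currents in the limit.

2) If no loop stops, then $X_\infty\in\bar{\mathcal X}$, so current sharing and voltage balancing are attained exactly.

3) For all $t\ge0$,

$$
|X(t)-X_\infty|\le K\lambda^{\mathsf n(t)}\operatorname{dist}(X(0),\bar{\mathcal X}).
$$

*Proof.* Apply (16) with the full set of registers. Taking $X\in\bar{\mathcal X}$ shows that every point of $\bar{\mathcal X}$ minimizes $\mathcal H$. Call the minimum $\bar{\mathcal H}$. Taking $X'\in\bar{\mathcal X}$ gives

$$
0\le\mathcal H(X)-\bar{\mathcal H}\le K\operatorname{res}(X)^2\le K\operatorname{dist}(X,\bar{\mathcal X})^2. \tag{27}
$$

*Statements 1) and 2):* Inequalities (23) and (27) give (26), so $X(t)$ converges. The vectors $\dot x$ and $\dot u$ are continuous functions of $X$, and are square integrable by Lemma 4.2. They therefore vanish at $X_\infty$, where also $\rho=y$ by (9). If a register is updated infinitely often, its jumps tend to zero, and (11) forces $\rho_i=p_\sigma$ at $X_\infty$. Both statements follow, the second by Lemma 3.1.

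*Statement 3):* A round $(s,t]$ contains at least two updates on each loop, so it lasts at least $\tau$. The argument for (25), with (23) in place of (24), gives $\operatorname{res}(X(s))^2\le KW(s,t)$. By (27), each round reduces $\mathcal H-\bar{\mathcal H}$ at least by a fixed factor $\lambda^2<1$. Finally, (23) gives $|X(t)-X_\infty|\le K(\mathcal H(X(t))-\bar{\mathcal H})^{1/2}$. ∎

**Corollary 4.1 (ZIE loads).** Let the loads be given by (3), and let $\bar V>0$ be the voltage of a steady state that achieves both objectives. Suppose that

$$
0\le Y_{Li}-(1-r_i)P^*_{Li}V_i^{r_i-2}\le\bar Y_i \tag{28}
$$

on a compact interval of positive voltages with $\bar V_i$ in its interior. Let Assumption 3.1 and (14) hold, and restrict $\bar{\mathcal X}$ to states with voltage $\bar V$. Then the conclusions of Theorem 4.1 hold for every solution whose voltages remain in these intervals. This includes all solutions that start in a neighborhood of $\bar{\mathcal X}$ which is independent of the schedule.

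*Proof.* Extend each $f_i$ outside its interval by its tangents at the endpoints. The extended loads satisfy Assumption 2.1, and by Lemma 3.1 their target voltage is $\bar V$. The original and extended systems coincide inside the intervals. By (26), solutions that start close enough to $\bar{\mathcal X}$ never leave them. ∎

Such intervals exist whenever $(1-r_i)P^*_{Li}\bar V_i^{r_i}<Y_{Li}\bar V_i^2$ for all $i$. This is the load condition under which [1] proves local stability with ideal communication.

We now drop the specific model (1) and the passivity of the loads. For any type of converter, let $y_i$ be the per-unit current delivered to PC $i$. If the primary layer enforces $V=E$ in steady state, Kirchhoff's laws again give $y=\nabla\Phi(u)$ there.

**Theorem 4.2 (Other converters and non-passive loads).** Let the primary-controlled DCmG be $\dot x=F(x,u)$, $y=\Psi(x,u)$. Let $(\bar x,\bar u)$ be a steady state that achieves both objectives, near which $F$, $\Psi$, and the $f_i$ are continuously differentiable. Suppose that:

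(i) $\partial_xF(\bar x,\bar u)$ is Hurwitz;

(ii) nearby steady states satisfy $y=\nabla\Phi(u)$;

(iii) $\mathcal L_e+\operatorname{diag}(f_i'(\bar V_i))$ is positive definite on $w^\perp$.

Use (8)–(11) with $a_\sigma=\eta\hat a_\sigma$, where the $\hat a_\sigma>0$ are fixed, and let Assumption 3.1 hold. Restrict $\bar{\mathcal X}$ to states with $(x,u)=(\bar x,\bar u)$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$, the conclusions of Theorem 4.1 hold for all initial states in a neighborhood of $\bar{\mathcal X}$. Neither $\eta_0$ nor this neighborhood depends on the schedule.

*Proof.* The set $\bar{\mathcal X}$ is nonempty by the construction in Lemma 3.1. We work in a small ball $\mathcal U$ around $(\bar x,\bar u)$. The ball and the constants $K_0,\kappa_0$ below are independent of $\eta$.

Let $A=\partial_xF(\bar x,\bar u)$, solve $A^TP+PA=-3\mathbf I$, and take $S=\dot x^TP\dot x$ in (15). Assumptions (i) and (ii) and the implicit function theorem give, in $\mathcal U$,

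$$
\dot S\le-|\dot x|^2+K_0|\dot u|^2,\qquad |e|\le K_0|\dot x|,\qquad |\dot y|\le K_0(|\dot x|+|\dot u|).
$$

Identity (17) and the calculation for updates are unchanged. Since $T_i/c_i\to\infty$ as $\eta\to0$, Statement 1) of Lemma 4.2 holds for small $\eta$.

By (iii), adding a large multiple of $\mathbf 1\mathbf 1^T$ makes $\nabla^2\Phi$ uniformly positive definite near $\bar u$. Together with (19), this gives, for two states with $(x,u)$ in $\mathcal U$,

$$
\begin{aligned}
D&\ge\kappa_0|\Delta u|^2-K_0(\mathbf 1^T\Delta u)^2,\\
(\mathbf 1^T\Delta u)^2&\le K_0\eta\Big(U+\sum_ic_i(\Delta y_i)^2\Big),\\
\sum_ic_i(\Delta y_i)^2&\le K_0\eta\big(|\Delta u|^2+|\dot x|^2+|\dot x'|^2\big).
\end{aligned}
$$

For small $\eta$ these inequalities imply (22), and (16) follows as before.

Therefore (23) and (27) hold as long as $(x,u)$ remains in $\mathcal U$. They bound the length travelled before the first exit by $K\operatorname{dist}(X(0),\bar{\mathcal X})$. If this distance is small, no exit occurs, and the proof of Theorem 4.1 applies. By (i) and (iii), $(\bar x,\bar u)$ is the only steady state in $\mathcal U$ that achieves both objectives, which identifies the limit in Statement 2). ∎

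**Remark 4.1 (Plug-and-play operation).** A new line changes $\bar c_i$ only at its endpoints and their electrical neighbors. Suppose that the component parameters, the $\bar Y_i$, and the $T_i$ range over compact admissible sets, and that the electrical degree is bounded. Then the $\bar c_i$ have a positive lower bound independent of $N$, and a design based on that bound survives any such change of the lines. Since Theorem 4.1 allows any initial state, adding or deleting a loop requires no reinitialization of the other loops.

**Remark 4.2 (Permanent failures).** If the surviving loops still connect all DGUs, current sharing remains exact by Statement 1) of Theorem 4.1. A stopped loop can leave an offset in the voltage average. The offset disappears once the members of each stopped loop delete its registers and gain.

## V. An example

Consider three DGUs with equal ratings and ZI loads of conductance $Y>0$. Lines of resistance $R_0<1/Y$ join DGU 3 to DGUs 1 and 2. Close the ring with a third line of resistance $R_0$. With ideal communication, the controller of [1] is stable for all line inductances.

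Suppose now that this controller freezes its consensus states during outages. For the open ring, $\mathbf j$ is an eigenvector of $G$ with eigenvalue $Y+1/R_0$. Equations (5) and (7) give

$$
Z_{\rm on}=\frac{2R_0}{1+YR_0},\qquad Z_{\rm off}=0,\qquad \mu_\star=-\frac2{1+YR_0}<-1 .
$$

If the third line is sufficiently inductive, periodic outages therefore make the ring diverge. While communication is on, the secondary layer treats the slow current $J$ as a load and creates the voltage difference $-Z_{\rm on}J$ to compensate for it. During the next outage, this frozen difference drives the current to $\mu_\star J$.

On the same ring, the controller (8)–(10) with gains satisfying (14) attains both objectives under every schedule in which no loop stops.

## VI. Conclusions

Linear holding schemes cannot be stable independently of both the circuit and the communication channel. For Buck DGUs and loads of bounded nonnegative slope, neighborhood data on the circuit are enough for exact current sharing and voltage balancing with fixed gains, without any bound on delays or losses. The same controller works locally for passive ZIE loads and, with small gains, under the assumptions of Theorem 4.2.

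The bound (14) has not been optimized and is likely conservative. The constants $K$ and $\lambda$ are independent of the schedule, but may deteriorate with the size of the DCmG. Sharper estimates, numerical validation, measurement noise, and duty-cycle saturation remain to be studied.

## Appendix

### A. Proof of Lemma 4.1

We evaluate the storage function of [1] on the derivative of the state, as in [19], and then make its dissipation strict by adding local terms.

Let $\xi_i=(\dot V_i,\dot I_{ti},\dot v_i)^T$ and $\psi_i=f_i'(V_i)\dot V_i+(B\dot I)_i$. Differentiating (1) gives $\dot\xi_i=A_i\xi_i+b_i\dot E_i-\hat b_i\psi_i$, where

$$
A_i=\begin{bmatrix}0&1/C_{ti}&0\\ \alpha_i&\beta_i&\gamma_i\\-1&0&0\end{bmatrix},\qquad
b_i=\begin{bmatrix}0\\-\alpha_i\\1\end{bmatrix},\qquad
\hat b_i=\begin{bmatrix}1/C_{ti}\\0\\0\end{bmatrix}.
$$

*Passivity.* By (2), the numbers $k_i=-\gamma_i/\beta_i$ and $\hat k_i=-\alpha_i-k_i$ are positive. The variable $\nu_i=\dot I_{ti}-k_i\dot v_i$ satisfies $\dot\nu_i=\hat k_i\ddot v_i+\beta_i\nu_i$. Define

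$$
S_0=\frac12\sum_i\Big(C_{ti}\dot V_i^2+k_i\dot v_i^2+\frac{\nu_i^2}{\hat k_i}\Big)+\frac12\sum_lL_l\dot I_l^2 .
$$

In $\dot S_0$ the terms containing $B$ cancel. Using $\dot V_i+\ddot v_i=\dot E_i$ and $\beta_i<0$, we obtain

$$
\dot S_0\le\sum_i\big(\dot E_i\dot I_{ti}-f_i'\dot V_i^2\big)-\sum_lR_l\dot I_l^2 . \tag{29}
$$

*Strict dissipation.* The characteristic polynomial of $A_i$ is $s^3-\beta_is^2-\alpha_is/C_{ti}+\gamma_i/C_{ti}$, which is Hurwitz by (2). Let $P_i\succ0$ solve $A_i^TP_i+P_iA_i=-3\mathbf I$, and put

$$
\mu_i=\max\{|P_ib_i|^2,|P_i\hat b_i|^2\},\qquad \varepsilon_i=\frac1{4\mu_ig_i}.
$$

The Young and Cauchy–Schwarz inequalities give

$$
\frac d{dt}\big(\xi_i^TP_i\xi_i\big)\le-|\xi_i|^2+\mu_i(\dot E_i^2+\psi_i^2),\qquad
\psi_i^2\le g_i\Big(f_i'\dot V_i^2+\sum_{l\ni i}R_l\dot I_l^2\Big).
$$

Set $S=S_0+\sum_i\varepsilon_i\xi_i^TP_i\xi_i$. Each line has two endpoints, and $\dot E_i\dot I_{ti}\le\varepsilon_i|\xi_i|^2/2+\dot E_i^2/(2\varepsilon_i)$. With (29), it follows that

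$$
\dot S\le-\frac12\sum_i\varepsilon_i|\xi_i|^2-\frac12\sum_lR_l\dot I_l^2+\sum_i\Gamma_i\dot u_i^2,\qquad
\Gamma_i=\frac1{w_i^2}\Big(\varepsilon_i\mu_i+\frac1{2\varepsilon_i}\Big).
$$

Let $m_i=\varepsilon_i\min\{\frac12,\lambda_{\min}(P_i)\}$ and $\tilde m_l=\frac12\min\{R_l,L_l\}$. The form

$$
Q=\sum_im_i|\xi_i|^2+\sum_l\tilde m_l\dot I_l^2
$$

then satisfies the first and third inequalities in (13).

*Current error.* From (1), $V=E-\dot v$ and $I=R^{-1}(B^TV-L\dot I)$. Hence

$$
w_ie_i=C_{ti}\dot V_i+f_i(V_i)-f_i(E_i)-(\mathcal L_e\dot v)_i-(BR^{-1}L\dot I)_i .
$$

In the following sums, $j$ denotes the other endpoint of line $l$. Since $w_i|\dot y_i|\le|\xi_i|$, we have

$$
w_i(|e_i|+2T_i|\dot y_i|)\le(C_{ti}+g_i+2T_i)|\xi_i|+\sum_{l\ni i}\frac{|\xi_j|+L_l|\dot I_l|}{R_l}. \tag{30}
$$

Let $n_i$ be one plus the number of lines at node $i$, and define

$$
Q_i=\frac{m_i}{n_i}|\xi_i|^2+\sum_{l\ni i}\Big(\frac{m_j}{n_j}|\xi_j|^2+\frac{\tilde m_l}2\dot I_l^2\Big),
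$$

$$
\Lambda_i=\frac1{w_i^2}\left[\frac{n_i(C_{ti}+g_i+2T_i)^2}{m_i}+\sum_{l\ni i}\frac1{R_l^2}\Big(\frac{n_j}{m_j}+\frac{2L_l^2}{\tilde m_l}\Big)\right].
$$

Then $\sum_iQ_i=Q$, and the Cauchy–Schwarz inequality applied to (30) gives the second inequality in (13). The formulas for $\Gamma_i$ and $\Lambda_i$ involve only the data listed in the lemma. ∎
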